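\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.4in]{geometry}

\newcommand{\R}{\mathbf{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\dmat}{\mathbf{d}}
\newcommand{\dt}{\tilde{\mathbf{d}}}
\newcommand{\dN}{\tilde{\mathbf{d}}^{\mathrm{N}}}
\newcommand{\dP}{\tilde{\mathbf{d}}^{\mathrm{P}}}
\newcommand{\dAS}{\tilde{\mathbf{d}}^{\mathrm{AS}}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\exampleType}[1]{\medskip\noindent\underline{Example} (\textit{#1}): }

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

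\begin{document}

\title{Design-based Variance Bounds:\\ A Short Proof of the Generalized Neyman Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

This paper gives a short proof of the generalized Neyman variance bound, Theorem 4.5 of \citet{middleton}, which is taken here as the main theorem of that work. The theorem concerns multi-arm experiments whose design matrix has all of its off-diagonal blocks equal. The proof rests on one observation: \emph{this common block is minus the correlation matrix of the indicators of assignment to a single arm}. The amount by which the bound exceeds the variance is therefore itself a variance.

The original argument expands the bound in pairwise treatment effects, expands again around a reference arm, and ends by asserting, without proof, that the common block is negative semidefinite. That assertion is equivalent to the inequality being claimed. The argument in Section \ref{sec.neyman} needs neither expansion, and it proves the assertion from the fact that each unit receives exactly one treatment. It uses no matrix theory and no earlier theorem. The printed statement has two misprints, and Section \ref{sec.printed} shows that both must be corrected for it to be true.

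For completeness, the results that carry the bound to any linear estimator, and the bound available for any design, are also proved (Theorems 2.8, 3.2, 3.3 and 4.7 of the source). Those arguments are standard and are credited where they appear. The asymptotic results of the source are not considered.

\subsection{The Neyman Causal Model}

There are $n$ units and $k\geq 2$ arms. Unit $i$ has a fixed potential outcome $y_{ri}$ in arm $r$, which is seen when the random indicator $R_{ri}$ equals one. Every unit goes to exactly one arm,
\begin{align}\label{eq.onearm}
R_{1i}+\dots+R_{ki}=1 .
\end{align}
The probabilities $\pi_{ri}:=\E[R_{ri}]$ are positive, as inverse-probability weighting requires, and hence less than one.

\subsection{Notation}

Vectors of length $kn$ are indexed by pairs $(r,i)$ and stacked arm by arm. The vector $y$ holds the $y_{ri}$, and the diagonal matrices $\R$ and $\bpi$ hold the $R_{ri}$ and the $\pi_{ri}$. With $1_{kn}$ a vector of ones, the inverse-probability weighted indicators form the random vector
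\begin{align*}
U:=\bpi^{-1}\R 1_{kn},\qquad U_{ri}=R_{ri}/\pi_{ri}.
\end{align*}
A nonzero vector $c$ holds the contrast weights $c_1,\dots,c_k$, padded with zeros if the estimator also fits covariate coefficients.

\section{Linear estimators}

\begin{definition}[Linear estimator]
A linear estimator is a statistic $\widehat\delta_c=c'\W\R y$, where the matrix $\W$ is a function of $\R$ that does not involve $y$. When $\W$ is differentiable at $\R=\bpi$, the first-order Taylor polynomial of $\widehat\delta_c$ at that point is written $\widehat\delta^{\mathrm T}_c$.
\end{definition}

\begin{theorem}[Middleton, Theorem 2.8]\label{thm.taylor}
Up to a constant $a_c$, the Taylor approximation is the Horvitz-Thompson estimator of the total of a fixed vector $z_c$,
\begin{align*}
\widehat\delta^{\mathrm T}_c=a_c+z_c'U=a_c+1_{kn}'\bpi^{-1}\R z_c .
\end{align*}
Moreover, $z_c=\bpi\,\diag(\mathbf{l}y)\,\mathbf{t}'c$ for matrices $\mathbf{l}$ and $\mathbf{t}$ that depend on the estimator but not on $y$.
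\end{theorem}

\begin{proof}
View $\widehat\delta_c$ as a function of $U$, and let $z_c$ be its gradient at $U=1_{kn}$. This gives the display. The estimator is linear in $y$, so its gradient is too, and $z_c=\bpi\mathbf{l}y$ for some matrix $\mathbf{l}$. Take $\mathbf{t}=c1_{kn}'/(c'c)$, so that $\mathbf{t}'c=1_{kn}$.
\end{proof}

\begin{remark}
Differentiating with respect to the weights or the indicators is a familiar device in survey sampling \citep{demnati,vallee}.
\end{remark}

\begin{remark}
The contrast is part of the estimator, so $\mathbf{l}$ and $\mathbf{t}$ may depend on $c$. In general this cannot be avoided. Take $n=1$, $k=4$ and $\W=(R_{11}-\pi_{11})\bpi^{-1}$, so that $\widehat\delta^{\mathrm T}_c=(R_{11}-\pi_{11})c'y$. Moving the unit from arm 2 to arm 1 changes this by $c'y$, a bilinear form of rank three even when $c$ is required to sum to zero. With $\mathbf{l}$ and $\mathbf{t}$ free of $c$, the change would have rank at most two.
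\end{remark}

\exampleType{Weighted least squares} Here matrices free of $c$ do exist. With regressors $\x$ and weights $\m$, the coefficient solves $\x'\m\R(y-\x\widehat b)=0$. Put $\w=(\x'\m\bpi\x)^{-1}\x'\m$. Differentiating the equation at $\R=\bpi$ gives $\mathrm{d}\widehat b=\w(\mathrm{d}\R)(y-\x\w\bpi y)$. So one may take $\mathbf{t}=\w$ and $\mathbf{l}y=y-\x\w\bpi y$, as in the source. \hfill$\triangle$

\section{Variance}

\begin{definition}[Design matrix]
The first-order design matrix is $\dmat:=\V(U)$. Its $n\times n$ block $\dmat_{rs}$ has $(i,j)$ entry
\begin{align}\label{eq.entries}
\frac{\Cov(R_{ri},R_{sj})}{\pi_{ri}\pi_{sj}}=\frac{\Pr(R_{ri}=R_{sj}=1)}{\pi_{ri}\pi_{sj}}-1 .
\end{align}
\end{definition}

\begin{theorem}[Middleton, Theorems 3.2 and 3.3]\label{thm.var}
$\V(\widehat\delta^{\mathrm T}_c)=z_c'\dmat z_c$. For the Horvitz-Thompson estimator $n^{-1}\sum_{r,i}c_ry_{ri}U_{ri}$ this is the exact variance, and $z_c$ has entries $c_ry_{ri}/n$.
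\end{theorem}

\begin{proof}
We have $\V(a_c+z_c'U)=z_c'\V(U)z_c$, as in \citet{ht}. An estimator that is linear in $U$ equals its own Taylor approximation.
\end{proof}

\section{Variance bounds}

By (\ref{eq.entries}), an entry of $\dmat$ equals $-1$ exactly when the two potential outcomes that index it are never seen together. An estimable bound must give such pairs no weight.

\begin{definition}[Identified variance bound]
A $kn\times kn$ matrix $\dt$ is a variance bound if $z'\dt z\geq z'\dmat z$ for every $z\in\mathbb{R}^{kn}$. It is identified if it is zero wherever $\dmat$ is $-1$.
\end{definition}

By Theorem \ref{thm.var}, one such matrix serves for the Taylor approximations of all linear estimators.

\subsection{A short proof of the generalized Neyman bound}\label{sec.neyman}

\begin{definition}[Generalized Neyman bound]\label{def.neyman}
For nonzero $c_1,\dots,c_k$, let $\dN$ be the block-diagonal matrix with blocks
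\begin{align*}
\dN_{rr}:=\sum_{s=1}^k\frac{c_s}{c_r}\,\dmat_{rs}.
\end{align*}
\end{definition}

\begin{theorem}[Middleton, Theorem 4.5]\label{thm.main}
Suppose that
\begin{enumerate}
\item[(i)] no diagonal block $\dmat_{rr}$ has an entry equal to $-1$,
\item[(ii)] the blocks $\dmat_{rs}$ with $r\neq s$ are all equal, and
\item[(iii)] $c_1+\dots+c_k=0$.
\end{enumerate}
Then $\dN$ is an identified variance bound.
\end{theorem}

\begin{proof}
Write $-\q$ for the common off-diagonal block. It is symmetric, since $\dmat_{12}'=\dmat_{21}$. By (\ref{eq.onearm}) and (\ref{eq.entries}), for all $i$ and $j$,
\begin{align*}
\Cov(R_{1i},R_{1j})=-\sum_{s\neq1}\Cov(R_{1i},R_{sj})=q_{ij}\,\pi_{1i}(1-\pi_{1j}).
\end{align*}
So this covariance has the sign of $q_{ij}$. Multiplying the equation by its copy with $i$ and $j$ exchanged, and taking square roots, gives
\begin{align*}
\Cov(R_{1i},R_{1j})=q_{ij}\,\sigma_i\sigma_j,\qquad \sigma_i:=\sqrt{\pi_{1i}(1-\pi_{1i})}.
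\end{align*}
By (iii), $\dN_{rr}=\dmat_{rr}+\q$, so every block of $\dN-\dmat$ equals $\q$. Hence, for any $z$, with $\tau_i:=\sum_r z_{ri}$,
\begin{align}\label{eq.gap}
z'\dN z-z'\dmat z=\tau'\q\tau=\V\Big(\sum_{i=1}^n\tau_iR_{1i}/\sigma_i\Big)\geq0 .
\end{align}
By (i), every $-1$ in $\dmat$ lies in an off-diagonal block, where $\dN$ is zero.
\end{proof}

\begin{remark}
The contrast was used only to obtain $\dN_{rr}=\dmat_{rr}-\dmat_{12}$. If that formula is taken as the definition, the same proof covers weights that include zeros or do not sum to zero.
\end{remark}

\begin{remark}
Writing the excess of a bound as a quadratic form in unit-level contrasts is not new. It goes back to \citet{neyman}, and it is where Middleton's calculation ends. \citet[Theorem 2]{mukerjee} do so for general designs, using a matrix chosen in advance to be positive semidefinite; see also \citet{chattopadhyay}. \citet[Section 4.6]{harshaw} display the excess in block form for balanced two-arm complete randomization. \citet{klosin} show that a valid quadratic bound that is exact under the sharp null has an excess given by some correlation matrix. In those results semidefiniteness is assumed or is read from an explicit formula. The step contributed here, which I have not seen elsewhere, is to deduce it from (ii) alone by identifying $\q$ with the correlation matrix of the assignment indicators.
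\end{remark}

\exampleType{Complete randomization} The indicators $R_{1i}$ are exchangeable and have a fixed sum, so distinct ones have correlation $-1/(n-1)$. For the contrast of means, $z_{ri}=c_ry_{ri}/n$, and (\ref{eq.gap}) equals $S^2/n$, where $S^2$ is the variance, with divisor $n-1$, of the unit-level contrasts $\sum_rc_ry_{ri}$. This is the term that Neyman's bound discards. \hfill$\triangle$

\subsection{Comparing with the printed statement}\label{sec.printed}

Theorem \ref{thm.main} is the statement that the source's proof works with. The printed statement differs from it in two places. This subsection explains them and plays no part in the proof above.

First, (i) and (ii) are printed as conditions on the blocks of $\dN$, although the source's proof says that these symbols denote blocks of $\dmat$. Taken literally, the statement fails. In a two-arm pair-randomized design, $\dN$ has zero off-diagonal blocks and all of its entries lie in $\{0,2,-2\}$, so the literal conditions hold. Yet $\dN$ equals $-2$ at the within-pair, same-arm entries, where $\dmat$ equals $-1$, so it is not identified.

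Second, the source's definition has the ratio $c_r/c_s$, whereas its proof computes with $c_s/c_r$, as in Definition \ref{def.neyman}. The next lemma shows that the printed matrix is a bound only when the two versions agree, so no true case is lost.

\begin{lemma}
Assume (ii) and (iii). Let $\dP$ be block-diagonal with blocks $\sum_s(c_r/c_s)\dmat_{rs}$, and put $h:=\sum_s1/c_s$. If $h=0$, then $\dP=\dN$. Otherwise $\dP$ is not a variance bound.
\end{lemma}

\begin{proof}
We have $\dP_{rr}=\dmat_{rr}-(hc_r-1)\q=\dN_{rr}-hc_r\q$, which settles the case $h=0$. Otherwise, replacing $c$ by $-c$ if necessary, let $h>0$. By (iii) there are weights of both signs. If only one were positive, it would be at least as large as the absolute value of each negative weight, giving $h\leq0$. So $c_r,c_s>0$ for some $r\neq s$. Let $z_{r1}=1$ and $z_{s1}=-1$, with all other entries zero. Then $\tau=0$, and (\ref{eq.gap}) with $q_{11}=1$ gives $z'(\dP-\dmat)z=-h(c_r+c_s)<0$.
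\end{proof}

\exampleType{Two and four arms} For $c=(-1,1)'$ and for $c=\frac12(-1,1,-1,1)'$ we have $h=0$, and the misprint has no effect. For the omnibus contrast $c=(-1,\frac13,\frac13,\frac13)'$ we have $h=8$, and the correction is needed. \hfill$\triangle$

\subsection{The Aronow-Samii bound}

When (i) or (ii) fails, the bound of \citet{aronow} is still available. The proof below is their use of Young's inequality, written as a sum of squares.

\begin{theorem}[Aronow and Samii; Middleton, Theorem 4.7]
Let $\mathbf{g}$ have ones where $\dmat$ equals $-1$ and zeros elsewhere. For any design, $\dAS:=\dmat+\mathbf{g}+\diag(\mathbf{g}1_{kn})$ is an identified variance bound.
\end{theorem}

\begin{proof}
Since $\mathbf{g}$ is symmetric, $z'(\dAS-\dmat)z=\frac12\sum_{a,b}g_{ab}(z_a+z_b)^2\geq0$, where $a$ and $b$ run over the $kn$ indices. A $-1$ in the covariance matrix $\dmat$ must lie off the diagonal, and there $\dAS$ equals $-1+1=0$.
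\end{proof}

\end{document}
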